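# Speculative Sampling for Self-Conditioned Diffusion with Fading Memory: Minimax Speed-up and the Price of Exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative diffusion samplers evaluate the target transition at many drafted states in one batched call. Self-conditioning prevents this: the network reads its own previous output, so evaluating $n$ drafted steps takes $n$ calls. We show that exact acceleration is still possible, and we determine its worst-case limits for black-box networks with Gaussian transitions. We assume a known bound $\delta_r$, in noise standard deviations, on the error of the transition mean $r$ steps after the feedback is restarted from the draft. Our sampler, Branching Speculative Sampling (BSS), is exact although it normally never computes the target means of most steps. For $\rho$-contractive feedback and fixed draft error $\delta$, the minimax speed-up with $B\to\infty$ evaluations per call is
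$$(1+o(1))\Big(1+\frac{2(1-\rho^2)\ln B}{\delta^2}\Big),$$
uniformly in $\rho\in[0,1]$, provided the horizon $N$ and dimension $d$ are large enough and at most polynomial in $B$. We also identify a second cost, which only exact samplers pay and no budget removes. If $\delta_r\propto(r+1)^{-a}$ and $d\approx N^b$, the threshold for unbounded speed-up is $a=1/2$ for samplers with vanishing total variation error, but $a=1+b/2$ for exact samplers.

## 1 Introduction

A diffusion sampler calls a large network once per step. Speculative sampling shortens this chain by drafting future states cheaply, evaluating the network on all of them at once, and correcting the drafts so that the output law is unchanged (De Bortoli et al., 2025; Hu et al., 2025). Block verification (Soen et al., 2026), draft trees (Bullo et al., 2026a) and rank-aware list coupling (RASS; Bullo et al., 2026b) each extract more steps from one batch.

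All of these verifiers need the exact target mean at a drafted state. With *self-conditioning* (Chen et al., 2023), which is common in continuous diffusion language models (Yang et al., 2026; Yoo et al., 2026), that mean depends on the previous network output, and through it on every earlier output. Computing the means along a draft is then as slow as ordinary sampling. Bullo et al. (2026b) leave this case open.

If the feedback gradually forgets its initialization, a few parallel sweeps approximate the means. This leaves two difficulties. A candidate stays uncertain for several calls, and its competitors occupy the batch in the meantime. Moreover, verification against approximate means is not exact. We quantify both difficulties, with upper and lower bounds.

**Contributions.** Throughout, transitions are Gaussian, the network is a black box, and the errors after $r$ sweeps obey known bounds $\delta_r$ on every path.

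(i) We construct an exact sampler, BSS (Section 3). When $\sum_r\delta_r^2<\infty$ and the budget is somewhat larger than $N^7$, its expected number of calls is at most an explicit *drafting time*, plus an explicit *certification time*, plus a constant (Theorem 1).

(ii) We prove that both terms are necessary in the worst case. The certification time is a lower bound for every exact sampler at every budget (Theorem 2). The drafting time is necessary to first order for large budgets, horizons and dimensions, even for samplers that use no tree and only approximate the final state (Theorem 3). In the polynomial regime this gives the displayed speed-up law for contractive feedback (Theorem 4). Contraction by $\rho$ retains a fraction $1-\rho^2$ of the gain available without self-conditioning.

(iii) We separate exact from approximate speculation (Theorem 5). For power-law forgetting with $1/2<a<1+b/2$ in dimension $N^b$, a polynomial budget gives unbounded speed-up with vanishing error. Yet every exact sampler needs $(1-o(1))N$ calls on some target, whatever its budget.

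## 2 Background

**Notation.** We write $y_{0:n}=(y_0,\dots,y_n)$, use the Euclidean norm, and denote the standard Gaussian CDF by $\Phi$. A path density evaluated at a prefix means the corresponding marginal. We set $\ell=\ln B$.

**Self-conditioned diffusion sampling.** Given $Y_0\in\mathbb R^d$ and an initial feedback value $h_{-1}$, the target sampler runs
$$h_n=F_n(Y_n,h_{n-1}),\qquad Y_{n+1}=M_n(Y_n,h_n)+\sigma_n\xi_n,\qquad 0\le n<N, \tag{1}$$
with independent $\xi_n\sim\mathcal N(0,I_d)$ and $\sigma_n>0$. Here $F_n$ is the network and $M_n$ is a known, cheap map. The feedback $h_n$ lies in a Euclidean space and is typically the denoised estimate. Both $h_n$ and the mean $m_n=M_n(y_n,h_n)$ are functions of the path $y_{0:n}$. Let $Q$ be the law of $Y_{1:N}$, with density $q$.

**Drafts and fading memory.** A drafter is a known function $g_n(y_{0:n})$ that guesses $h_n$. A draft step is (1) with $g_n$ in place of $h_n$. Along a given path, define the estimates of *age* $r$ by
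$$h^{(0)}_n=g_n,\qquad h^{(r)}_n=F_n\big(y_n,h^{(r-1)}_{n-1}\big),\qquad h^{(r)}_{-1}=h_{-1},$$
and put $m^{(r)}_n=M_n(y_n,h^{(r)}_n)$. One parallel sweep raises every age by one, and $m_n^{(r)}=m_n$ for $n<r$.

A target has *profile* $\delta_0\ge\delta_1\ge\dots\ge0$, with $\delta_0>0$, if
$$\|m^{(r)}_n-m_n\|\le\sigma_n\delta_r\quad\text{for all $n$, $r$ and all paths.} \tag{2}$$
It is *$(\delta,\rho)$-contractive* if $F_n(y,\cdot)$ is $\rho$-Lipschitz, $M_n(y,\cdot)$ is $\sigma_n$-Lipschitz, and $\|g_n-h_n\|\le\delta$ on all paths. The second condition fixes the units of $h_n$. A contractive target has profile $\delta\rho^r$, and $\rho=0$ is the case without self-conditioning. No regularity in $y$ is assumed.

**Parallel budget.** A *call* evaluates $F$ at no more than $B$ arbitrary triples $(n,y,h)$, chosen using the earlier answers. All other computation is free. For a class of targets, $T^*_\varepsilon$ is the infimum of the worst-case expected number of calls, over all samplers whose output is within total variation $\varepsilon$ of $Q$ on every target in the class. The minimax exact speed-up is $N/T_0^*$.

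Our bounds involve two functionals of the profile:
$$A=\frac12\sum_{r\ge0}\delta_r^2,\qquad C=\sum_{r=0}^{N-1}\Big(1-\omega(\delta_r)^{N-r}\Big),\qquad\text{where }\ \omega(\delta)=\mathbb E\,e^{-\delta\|\xi\|-\delta^2/2} \tag{3}$$
and $\xi\sim\mathcal N(0,I_d)$. The number $\omega(\delta)$ is the mass shared by all densities $\mathcal N(z,I_d)$ with $\|z\|\le\delta$.

## 3 Branching Speculative Sampling

BSS keeps one draft tree alive over many calls. The tree grows at its front, while older levels are reweighted as their estimates improve. Fix $\Lambda\ge\delta_0^2$ and set
$$u=\frac{\Lambda-\delta_0^2}{A},\quad n_t=\min\{N,\,t+\lfloor tu\rfloor\},\quad T=\Big\lceil\frac N{1+u}\Big\rceil,\quad K=e^{\Lambda+\sqrt{8\Lambda\ln N}},\quad W=N^3K.$$
The front advances about $1+u$ steps per call, and $n_T=N$.

**Drafting with branching.** Along any path, let $\hat h^0_n=g_n$ and $\hat h^t_{-1}=h_{-1}$, and define
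$$\hat h^t_n=\begin{cases}F_n(y_n,\hat h^{t-1}_{n-1}),&n<n_t,\\ g_n,&n\ge n_t.\end{cases} \tag{4}$$
Let $\pi_t$ be the path density with transition means $M_n(y_n,\hat h^t_n)$. The ratio $G_t=\pi_t/\pi_{t-1}$ depends only on $y_{0:n_t}$. After call $t$, each current path is replaced by a Poisson number of copies with mean $G_t$.

**Verification by lower envelopes.** The correct weight of a complete path is $w=q/\pi_T$, which takes up to $N$ sweeps to compute. After $r$ sweeps we can instead compute
$$q_r(y)=\prod_{n=0}^{N-1}(2\pi\sigma_n^2)^{-d/2}\exp\Big\{-\frac12\Big(\frac{\|y_{n+1}-m^{(r)}_n\|}{\sigma_n}+\delta_r\mathbf 1_{n\ge r}\Big)^2\Big\}.$$
The triangle inequality, and integration from the last coordinate backwards, give
$$q_r\le q,\qquad q_N=q,\qquad \int q_r=\omega(\delta_r)^{N-r}. \tag{5}$$
Hence the weights $w_r=\max_{s\le r}q_s/\pi_T$ increase to $w_N=w$. Put $w_{-1}=0$. BSS releases probability mass to each path as it becomes certain.

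> **Algorithm 1: BSS**
>
> 1. Start with $\mathrm{Poisson}(W)$ copies of $Y_0$.
> 2. For $t=1,\dots,T$: extend each path independently by draft steps to length $n_t$, compute (4) in one call, and replace each path by $\mathrm{Poisson}(G_t)$ copies. If any generation, including the initial one, exceeds $N^2W$ paths (*overflow*), go to step 5.
> 3. Call the final paths $X_1,X_2,\dots$, and draw $V$ uniformly from $(0,1)$.
> 4. For $r=0,\dots,N$: compute $Z_r=W^{-1}\sum_iw_r(X_i)$, using one sweep if $r\ge1$. If $Z_r\ge V$, return an $X_i$ chosen with probability proportional to $w_r(X_i)-w_{r-1}(X_i)$.
> 5. Run residual trials in parallel batches of $N$, and return the first accepted path.

**Residual correction.** Given the tree, step 4 returns $X_i$ with probability
$$p_i=\sum_{r=0}^N\frac{\min\{Z_r,1\}-\min\{Z_{r-1},1\}}{Z_r-Z_{r-1}}\cdot\frac{w_r(X_i)-w_{r-1}(X_i)}W\ \le\ \frac{w(X_i)}W, \tag{6}$$
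where $Z_{-1}=0$ and $0/0=0$. On overflow, set $p_i=0$.

A residual trial draws $X\sim Q$ sequentially and grows a *marked tree* around it. It starts with $1+\mathrm{Poisson}(W)$ paths, one of them marked. The marked path is extended along $X$ and replaced by $1+\mathrm{Poisson}(G_t)$ copies, one of which keeps the mark. Unmarked paths evolve as in step 2. The trial computes the value $p_*$ of (6) for the marked path and accepts $X$ with probability $1-Wp_*/w(X)$.

## 4 Theoretical Analysis

We first bound the cost of BSS, then give a converse for each of its two terms, and finally combine the bounds. Proofs are in Appendix B.

**Theorem 1 (Exactness and cost).** *Let $A<\infty$, $\Lambda\ge\delta_0^2$ and $B\ge N^7e^{\Lambda+\sqrt{8\Lambda\ln N}}$. Put $u=(\Lambda-\delta_0^2)/A$. For every target with the given profile:*

*(a) BSS outputs a path with law exactly $Q$, and its expected number of calls is at most*
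$$\frac N{1+u}+C+26.$$

*(b) For each $r\ge0$, a variant makes at most $N/(1+u)+r+1$ calls and has total variation error at most $\delta_r\sqrt N+6/N$.*

We call $N/(1+u)$ the drafting time and $C$ the certification time.

**Theorem 2 (Certification converse).** *For the class of targets with any given profile, and for all $N$, $d$ and $B$,*
$$T^*_0\ge C.$$
*Moreover, $T^*_\varepsilon\ge r\big(1-2\varepsilon-2\Phi(-\delta_r\sqrt{N-r}/2)\big)$ for $0\le r<N$.*

Thus, when $A<\infty$ and the budget is large enough, $T^*_0$ lies between $C$ and $C+27$. The lower bound is incurred on a target whose draft law is perfect, because an exact sampler must still rule out small errors that it has not yet seen.

**Theorem 3 (Budget converse).** *Let $B\to\infty$, $\ell^5\le N\le B^{O(1)}$ and $d\ge N\ell^7$. Consider either*

- *the targets with a fixed profile for which $A<\infty$, or*
- *the $(\delta,\rho)$-contractive targets, with $\delta>0$ fixed, $\rho\in[0,1]$ allowed to depend on $B$, and $A=\delta^2/(2(1-\rho^2))\in(0,\infty]$.*

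*Then*
$$T^*_\varepsilon\ge(1-\varepsilon-o(1))\,\frac N{1+\ell/A}.$$
*This holds even if only the law of $Y_N$ is required to be within $\varepsilon$ of the target.*

**Theorem 4 (Speed-up under contraction).** *Fix $\delta>0$. Let $B\to\infty$ with $N\ge\ell^5$ and $N\ell^7\le d\le B^{O(1)}$. For $(\delta,\rho)$-contractive targets, uniformly in $\rho\in[0,1]$,*
$$\frac N{T^*_0}=(1+o(1))\Big(1+\frac{2(1-\rho^2)\ln B}{\delta^2}\Big).$$
*This speed-up is achievable without the lower bound on $d$, as long as $N\ge\ell^5$ and $N,d\le B^{O(1)}$.*

The formula has a simple reading. One step per call is free, since a running feedback recursion advances by one step. Each further step starts a new recursion from the draft, which contributes up to $\delta^2\rho^{2r}/2$ nats of uncertainty $r$ calls later. A batch of $B$ candidates can absorb about $\ln B$ nats at any one time.

**Theorem 5 (The price of exactness).** *Fix $\delta,a>0$ and $b\ge0$. Consider the profile $\delta_r=\delta(r+1)^{-a}$ in dimension $d=\lceil N^b\rceil$, and let $N\to\infty$.*

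*(a) If $a<1+b/2$, then $T^*_0=(1-o(1))N$ for every budget.*

*(b) If $a<1/2$, then $T^*_\varepsilon=(1-o(1))N$ for every budget and every $\varepsilon=o(1)$.*

*(c) Let $N^8\le B\le\exp(N^{o(1)})$. A speed-up of $\Omega(\ln B)$ is achievable exactly if $a>1+b/2$, and with error $o(1)$ if $a>1/2$. If also $b>1$ and $\ln N=o(\ln B)$, then in both cases the optimal speed-up is $(2+o(1))\ln B/(\delta^2\zeta(2a))$, where $\zeta$ is the Riemann zeta function.*

The gap arises because an unresolved error $\delta_r$ at each step changes the path law by about $\delta_r\sqrt N$ in total variation. The mass shared by all laws consistent with that error is only about $\exp(-\delta_rN\sqrt d)$, and an exact sampler that stops early can use only this shared mass.

## 5 Limitations

The results count batched network calls in exact arithmetic, and we report no experiments. The sharp constants are asymptotic, and the factor $N^7$ is not optimized.

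Exactness of BSS relies on the bounds (2) being known and valid on every path. We have not established them for a trained model or for the delayed-target drafter.

The converses are worst-case statements. Their targets are artificial instances of (1), and those of Theorem 3 are discontinuous in $y$ and have rapidly decreasing noise. Smoothness in $y$ or score structure may permit faster sampling. When the drafting and certification times are comparable, our bounds can differ by a factor of two.

## 6 Conclusion and Future Work

Self-conditioning is compatible with exact speculation when its memory fades fast enough. The budget controls a cost governed by $\sum_r\delta_r^2$, while exactness adds a budget-independent cost governed by the tail of $\delta_r$. Natural next steps are to replace the uniform bounds by certificates computed at run time, and to find the best sampler for small budgets.

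## 7 Disclosure of Using AI

This manuscript, including its proofs, was produced by an AI system.

## A Related Work

**Speculation with feedback.** Huang et al. (2026) speculate for transformers with latent feedback, and report a small but nonzero divergence from exact decoding. LoopDive is exact for looped transformers, where drafts are eventually checked against the full-depth model. In our setting such a check would cost as much as sequential sampling. Yoo et al. (2026) study self-conditioning as a contractive iteration, and Gonzalez et al. (2025) relate stability to the parallel evaluation of deterministic recurrences.

**Limits of a parallel budget.** Accepted lengths of order $\log B$ are known for language models without hidden feedback (Kobus and Gündüz, 2025; Pankratov and Alistarh, 2026; Pan, 2026). Those results concern draft-and-verify protocols, whereas Theorem 3 allows arbitrary queries. Its construction follows the tradition of exposing hidden information one call at a time (Nemirovski, 1994; Anari et al., 2024; Kou and Wang, 2026).

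**Exact simulation.** BSS combines several existing devices:

- Branching according to weight follows the go-with-the-winners principle (Aldous and Vazirani, 1994).
- The population size $e^{\mathrm{KL}}$ is that of Chatterjee and Diaconis (2018).
- The marked tree is a spine decomposition (Lyons et al., 1995).
- Rejection applied to a whole ensemble appears in Deligiannidis et al. (2020).
- Running residual trials in parallel is due to Anari et al. (2025).
- Increasing lower envelopes are used to simulate chains with long memory by Comets et al. (2002).

The exponents $1$ and $1/2$ in Theorem 5 resemble the summability and square-summability conditions of the long-memory literature (see Johansson and Öberg, 2003).

## B Theoretical Analysis

### B.1 Proof of Theorem 1

**Step 1: the unresolved divergence is at most $\Lambda$.** Fix $1\le t\le T+1$ and $n<n_t$, and put $i=n-t+1\le\lfloor tu\rfloor$. Unrolling (4) from $\hat h^{t-1}_n$ visits position $s+i$ at the stages $s=t-1,t-2,\dots$. It applies the network at stage $s$ exactly when $i<\lfloor su\rfloor$.

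If $i<0$, the unrolling reaches $h_{-1}$, so the estimate is exact and we give it age $\infty$. If $i\ge0$, the estimate equals $h^{(r)}_n$ for some age $r$, and $r\ge j$ whenever $i<\lfloor(t-j)u\rfloor$. Positions of age less than $j$ therefore satisfy $\lfloor(t-j)u\rfloor\le i\le\lfloor tu\rfloor$, and there are at most $ju+2$ of them.

Let $D_n=(m_n-M_n(y_n,\hat h_n^{t-1}))/\sigma_n$. By (2) and summation by parts,
$$\frac12\sum_{n<n_t}\|D_n\|^2\le\frac12\sum_{j\ge1}(\delta_{j-1}^2-\delta_j^2)(ju+2)=uA+\delta_0^2=\Lambda.$$
Under $Q$,
$$\ln\frac{q(Y_{0:n_t})}{\pi_{t-1}(Y_{0:n_t})}=\sum_{n<n_t}\langle D_n,\xi_n\rangle+\frac12\sum_{n<n_t}\|D_n\|^2.$$
Each $D_n$ is determined by $Y_{0:n}$, so the first sum exceeds $x>0$ with probability at most $e^{-x^2/(4\Lambda)}$. The ratio thus exceeds $K$ with probability at most $N^{-2}$.

Call a path *good* if all $T+1\le2N$ ratios are at most $K$. Then $Q(\text{good})\ge1-2/N$. The ratio for $t=T+1$ is $w$.

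**Step 2: the total weight is rarely much less than one.** Consider the tree grown without the overflow rule. By induction, generation $t$ has intensity $W\pi_t$: draft extension gives intensity $W\pi_{t-1}$ on paths of length $n_t$, and branching multiplies it by $G_t$. Each generation therefore has mean size $W$. By Markov's inequality, overflow has probability at most $2/N$.

Let $f=w\mathbf 1_{\rm good}$. For a prefix $y$ of length $n_t$, the expected sum of $f$ over the final descendants of one copy of $y$ is
$$\psi_t(y)=\frac1{\pi_t(y)}\int f(y,z)\,\pi_T(y,z)\,dz.$$
Group ordered pairs of distinct final paths by the generation at which their lineages split. A Poisson variable with mean $G$ has second factorial moment $G^2$. Pairs with different initial ancestors therefore contribute exactly the squared mean, and
$$\operatorname{Var}\Big(\sum_if(X_i)\Big)=W\int f^2\pi_T+W\sum_{t=1}^T\int(G_t\psi_t)^2\,\pi_{t-1}.$$
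We have $G_t\psi_t\le q/\pi_{t-1}$, and $G_t\psi_t=0$ wherever this ratio exceeds $K$. Likewise $f\le\min\{w,K\}$. Each of the $T+1$ integrals is therefore at most $K$.

So $W^{-1}\sum_if(X_i)$ has mean at least $1-2/N$ and variance at most $2/N^2$. It is at most $Z_N$, which gives
$$\mathbb E(1-Z_N)_+\le4/N. \tag{7}$$
Including overflow, step 5 is reached with probability $\epsilon\le6/N$.

**Step 3: exactness.** If $P\sim\mathrm{Poisson}(G)$, then $\mathbb E[P\varphi(P)]=G\,\mathbb E[\varphi(P+1)]$. Apply this identity at the root and at each of the $T$ branchings along a lineage. For any nonnegative function $\Psi$ of an unordered tree with a distinguished final path, we get
$$\mathbb E\sum_i\Psi(\text{tree},i)=W\int\pi_T(x)\,\mathbb E\,\Psi(\text{marked tree around }x,\ *)\,dx.$$
Hence the paths returned in step 4 have subdensity
$$\mu(x)=q(x)\,\mathbb E\big[Wp_*/w(x)\,\big|\,X=x\big],$$
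and $\mu\le q$ by (6). A residual trial accepts with subdensity $q-\mu$, whose total mass is $\epsilon$. If $\epsilon>0$, step 5 therefore returns a path with density $(q-\mu)/\epsilon$. The output has density $\mu+(q-\mu)=q$.

**Step 4: cost.** A tree without overflow needs at most $N^3W=N^6K$ evaluations per call, so $N$ trees fit in the budget. Step 2 takes at most $T$ calls.

Step 4 continues beyond level $r$ with probability at most
$$\mathbb E(1-Z_r)_+\le\mathbb E(1-Z_N)_++\mathbb E(Z_N-Z_r)\le\frac4N+1-\omega(\delta_r)^{N-r},$$
by (5) and (7). Summing over $r<N$ bounds its expected cost by $C+4$.

A batch of residual trials takes at most $3N$ calls: $N$ to draw the paths, $T$ to grow the trees, and $N$ for the sweeps. For every integer $k\ge1$, the inequality $(1-\epsilon)^k\le1/(1+k\epsilon)$ gives
$$\frac{\epsilon}{1-(1-\epsilon)^k}\le\epsilon+\frac1k. \tag{8}$$
With $k=N$, step 5 contributes at most $3N(\epsilon+1/N)\le21$ expected calls. Since $T\le N/(1+u)+1$, part (a) follows.

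**Step 5: the approximate variant.** Let $\tilde q$ be the path density with means $m^{(r)}_n$, and put $\tilde w=\tilde q/\pi_T$. After step 2, perform $r$ sweeps and return $X_i$ with probability $\tilde w(X_i)/\max\{W,\sum_j\tilde w(X_j)\}$. With the remaining probability, and on overflow, return an arbitrary path.

The selected paths have subdensity at most $\tilde q$. By (7) and the overflow bound, the missing mass is at most $6/N+\int(q-\tilde q)_+$. The error is therefore at most $6/N+2\,\mathrm{TV}(q,\tilde q)$. Since $\mathrm{KL}(q\|\tilde q)\le N\delta_r^2/2$, Pinsker's inequality gives (b). ∎

### B.2 Proof of Theorem 2

Let the feedback be a pair $(c,z)\in\mathbb R\times\mathbb R^d$, with $M_n(y,(c,z))=z$, $\sigma_n=1$ and $g_n=h_{-1}=0$. Draw keys $c_0,\dots,c_{N-1}$ independently and uniformly from $[1,2]$. On the first coordinate, the network maps $c_j$ to $c_{j+1}$ for $j<N-1$, and every other value to $c_0$.

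The *null target* always outputs $0$ in the second coordinate. Now take $r<N$ and vectors $z_r,\dots,z_{N-1}$ of norm at most $\delta_r$. The target $(r,z)$ outputs $z_n$ at step $n\ge r$ if its first output coordinate is a key $c_j$ with $j\ge r$. Otherwise it outputs $0$.

The true feedback at step $n$ carries the key $c_n$. So the true mean under $(r,z)$ is $z_n$ for $n\ge r$ and $0$ for $n<r$. Estimates of age greater than $r$ have the correct mean. Those of age $j\le r$ err by at most $\delta_r\le\delta_j$. All these targets thus have the given profile.

Run a sampler on the null target. It makes finitely many queries per call, so almost surely it never submits a key that it has not yet received. By Fubini's theorem, fix distinct keys for which this holds. The first $r$ calls then return only keys among $c_0,\dots,c_{r-1}$. Their answers are therefore identical under the null target and under every $(r,z)$. Let $\mu_r$ be the common output subprobability on the event of stopping within $r$ calls.

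If the sampler is exact, $\mu_r$ is dominated by the law of every target $(r,z)$. Taking the infimum over a countable dense set of $z$, its density is at most
$$\prod_{n=0}^{N-1}(2\pi)^{-d/2}\exp\Big\{-\tfrac12\big(\|y_{n+1}\|+\delta_r\mathbf 1_{n\ge r}\big)^2\Big\}.$$
This integrates to $\omega(\delta_r)^{N-r}$. On the null target, the sampler therefore makes more than $r$ calls with probability at least $1-\omega(\delta_r)^{N-r}$. Summing over $r$ gives $T_0^*\ge C$.

For the second claim, take every $z_n$ of norm $\delta_r$. There is an event $E$ such that the null probability of $E$ and the $(r,z)$-probability of $E^c$ both equal $\Phi(-\delta_r\sqrt{N-r}/2)$. Each of $\mu_r(E)$ and $\mu_r(E^c)$ is at most this number plus $\varepsilon$, and the claim follows. ∎

### B.3 Proof of Theorem 3

We attach independent hidden directions to every quantized history. A target sample correlates with all the directions along its history. A fast sampler must choose its history before it has seen enough of them.

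**Step 1: parameters.** In the contractive case put $\tau=1/(1-\rho^2)$. We may assume $\tau\le\ell^2$, because the classes increase with $\rho$ and $1+\ell/A=1+o(1)$ for all $\tau\ge\ell^2$.

Fix $\eta\in(0,1/10)$. Choose positive integers $\Delta$ and $J$, with $R=J\Delta$, such that
$$\frac{(\Delta-1)\delta_0^2}2\le\frac{\eta A}4,\qquad\frac12\sum_{r\ge R}\delta_r^2+\frac{R\delta_R^2}2\le\frac{\eta A}2.$$
For a fixed profile, take $\Delta=1$ and $J$ large. In the contractive case, take $\Delta=\lceil\eta\tau/4\rceil$. The second left side is then at most $A(1+R/\tau)e^{-R/\tau}$, so some $J$ depending only on $\eta$ works. In both cases $J=O(1)$ and $R=O(\ell^2)$.

Define $\theta\in(0,1)$ by $\theta^{2R}=1-\eta/4$, and set
$$\beta_r^2=\theta^{2r}\delta_r^2-\theta^{2r+2}\delta_{r+1}^2\quad(0\le r<R),\qquad k_j=\frac12\sum_{j\le r<R}\beta_r^2,\qquad p=\lceil R\ell^2\rceil.$$
Telescoping and the choice of $\Delta$ and $J$ give
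$$k_j\le\frac{\delta_j^2}2,\qquad\sum_{j\ge0}k_j\le A,\qquad\sum_{j\ge\Delta-1}k_j\ge(1-\eta)A. \tag{9}$$

**Step 2: the random target.** The feedback consists of $R$ blocks $h[0],\dots,h[R-1]\in\mathbb R^p$. The state consists of $N$ registers $y^1,\dots,y^N$ of the same shape. This uses $NRp\le d$ coordinates, and any others have mean zero. Let
$$M_n(y,h)=(y^1,\dots,y^n,\sigma_nh,0,\dots,0),\qquad\sigma_n=\Gamma^{-n},\qquad g_n=h_{-1}=0.$$

Fix a finite $1/(NR\delta_0)$-net of the ball of radius $\sqrt{(1+\eta)p}$ in $\mathbb R^p$, contained in that ball. Let $\Pi$ map each block to its nearest net point. The *address* of $(n,y)$ is the word $x=(x_1,\dots,x_n)$ with $x_i=\Pi(y^i/\sigma_{i-1})$. Write $x^-$ for $x$ without its last letter.

For each word $x$ of length less than $N$ and each $r<R$, draw $e_{x,r}$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. If $(n,y)$ has address $x$, define
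$$F_n(y,h)[0]=\beta_0e_{x,0},\qquad F_n(y,h)[r+1]=\beta_{r+1}\Big(1-\frac{\|h[r]-\beta_re_{x^-,r}\|}{\theta\beta_r}\Big)_+e_{x,r+1}. \tag{10}$$
The second expression is read as zero if $n=0$ or $\beta_{r+1}=0$. Otherwise $\beta_r>0$.

This target belongs to the class. Output block $r+1$ depends on $h$ only through $h[r]$, vanishes when $h[r]=0$, and has norm at most $\beta_{r+1}$. Hence, on any path and for $n\ge j$, the estimate $h_n^{(j)}$ is correct in the blocks below $j$ and zero in the others. Its squared error is at most $2k_j\le\delta_j^2$. In the contractive case, each nonzero block map has Lipschitz constant $\beta_{r+1}/(\theta\beta_r)=\rho$.

Consider the ideal chain $x_{n+1}=\Pi(\Xi_n)$, where $\Xi_n[r]$ equals $\mathbf 1_{r\le n}\beta_re_{x_{1:n},r}$ plus independent standard Gaussian noise. In the target, later noise changes a normalized register by an amount that tends to zero as $\Gamma\to\infty$. The cells of $\Pi$ have null boundaries. We can therefore choose $\Gamma$ so that, with probability $1-o(1)$, each $Y_n$ has address $x_{1:n}$.

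For a word $x$ of length $N$ and a set $U$ of pairs $(n,r)$ with $r\le n<N$ and $r<R$, define
$$k(U)=\frac12\sum_{(n,r)\in U}\beta_r^2,\qquad Z_U(x)=\sum_{(n,r)\in U}\Big(\beta_r\langle e_{x_{1:n},r},x_{n+1}[r]\rangle-\frac{(1+\eta)\beta_r^2}2\Big).$$

**Step 3: directions are revealed one block per call.** Put $v=1+\ell/A=O(\ell)$, $T=\lfloor(1-5\eta)N/v\rfloor$ and $T'=T+3R$. Since $N\ge\ell^5$, we have $T'=(1+o(1))T$. Stop the sampler after $T$ calls, forcing an arbitrary output if necessary. Treat its final state as a query in call $T+1$, with an address of length $N$.

Introduce a restricted oracle. A query at address $x$ *reveals* $e_{x,0}$. It also reveals $e_{x,r+1}$ whenever $e_{x^-,r}$ was revealed in an earlier call. The oracle answers by (10) in these blocks and by zero in the others. Its answers depend only on revealed directions, so the unrevealed ones remain independent and uniform.

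The two oracles can differ only if a query satisfies $\|h[r]-\beta_re\|<\theta\beta_r$ for an unrevealed direction $e=e_{x^-,r}$. This requires $h[r]\ne0$ and $\langle e,h[r]/\|h[r]\|\rangle>\sqrt{1-\theta^2}$. By Hoeffding's inequality and $1-\theta^2\ge\eta/(4R)$, the two runs differ with probability at most
$$TBR\,e^{-p(1-\theta^2)/2}\le TBR\,e^{-\eta\ell^2/8}=o(1).$$
We use the restricted oracle from now on. By induction on $r$,
$$\text{if $e_{x_{1:n},r}$ is revealed in call $t$, then $x_{1:n-r}$ was queried in some call $t'\le t-r$.} \tag{11}$$

**Step 4: many directions are hidden when the output is chosen.** Group the calls into $S=\lceil(T+1)/\Delta\rceil$ phases of $\Delta$ calls. Let $x$ be the output address. Let $f_s$ be the length of the longest prefix that $x$ shares with an address queried in phases $1,\dots,s$, or zero if there is no such query.

The *schedule* $f$ is nondecreasing, with $f_s=N$ for $s\ge S$. There are at most $e^H$ schedules, where $H=\ln\binom{N+S}S\to\infty$. Since $N/S=O(\ell^3)$ and $S=O(T/R)$,
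$$H\le S\ln\frac{e(N+S)}S=o(T\ell/R). \tag{12}$$

For any schedule, let $b(m)=\min\{s\ge1:f_s\ge m\}$ for $0\le m\le N$. For $1\le s\le S+J$, define
$$U_s=\big\{(m+r,r):\ m\ge0,\quad m+r<f_s,\quad(s-b(m)+1)\Delta-1\le r<R\big\}.$$
These sets have three properties.

1. For the actual schedule and $(n,r)\in U_s$, the direction $e_{x_{1:n},r}$ is unrevealed when any query of phases $1,\dots,s$ is issued. Indeed, with $m=n-r$, (11) shows that it cannot be revealed before the answers to call $(b(m)-1)\Delta+1+r\ge s\Delta$.
2. Membership in $U_s$ forces $s-J<b(m)\le s$. So sets $U_s$ with distinct indices that are congruent modulo $J$ are disjoint.
3. For the actual schedule, if $U_s\ne\emptyset$, then $f_s$ is attained by one of the at most $BR$ queries in phases $s-J+1,\dots,s$. This is clear for $s\le J$. For $s>J$, property 2 gives $f_{s-J}<m<f_s$.

Summing over $r$ for each $m$, and using (9),
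$$k(U_s)\ge\sum_{m\le f_s}\big(k_{(s-b(m)+1)\Delta-1}-k_{f_s-m}\big)\ge\sum_{m:\,b(m)\le s}k_{(s-b(m)+1)\Delta-1}-A.$$
Now sum over $s\le S+J$. Since $k_j$ is nonincreasing and vanishes for $j\ge R$, each $m$ contributes $\sum_{j\ge1}k_{j\Delta-1}\ge(1-\eta)A/\Delta$. Thus
$$\sum_sk(U_s)\ge\frac{(1-\eta)NA}\Delta-(S+J)A.$$
Choose the residue class of $s$ modulo $J$ with the largest total, breaking ties by a fixed rule. Let $U(f)$ be the union of its sets. Since $(S+2J)\Delta\le T'$, this class has at most $T'/R$ members, and
$$k(U(f))\ge\frac{((1-\eta)N-T')A}R. \tag{13}$$

**Step 5: the sampler's output has a small statistic.** Fix a schedule $f$. For each $s$ in its chosen class with $U_s\neq\emptyset$, fix one of the at most $BR$ query slots in phases $s-J+1,\dots,s$. Let $x'$ be the address submitted in that slot. Let $V_s$ be the sum of those terms of $Z_{U_s}(x')$ for which $x'$ is long enough and the direction is unrevealed at submission. An unused slot gives $V_s=0$.

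Condition on the run up to that submission, and on the directions used in the earlier sums $V_{s'}$. By property 2, none of the directions in $V_s$ has been exposed. Every net point $z$ satisfies
$$\mathbb E\,e^{\beta\langle e,z\rangle}\le e^{\beta^2\|z\|^2/(2p)}\le e^{(1+\eta)\beta^2/2}.$$
So $e^{V_s}$ has conditional mean at most one, and $\mathbb E\exp(\sum_sV_s)\le1$.

Apply Markov's inequality and a union bound over at most $e^H(BR)^{T'/R}$ choices. With probability at least $1-e^{-H}$, every choice satisfies
$$\sum_sV_s\le z_*:=\frac{T'}R\ln(BR)+2H.$$
For the actual schedule, and slots attaining the $f_s$, properties 1 and 3 give $\sum_sV_s=Z_{U(f)}(x)$. Hence, with probability $1-o(1)$, the output address lies outside
$$\mathcal G=\{x:\ Z_{U(f)}(x)>z_*\text{ for every schedule }f\}.$$

**Step 6: a target sample has a large statistic.** Since $p\ge\ell^2$ and $\ln(NR)=O(\ell)$, all blocks $\Xi_n[r]$ lie in the ball with probability $1-o(1)$. On that event, quantization changes any $Z_U$ by at most one.

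For $r\le n$, the variables $\langle e_{x_{1:n},r},\Xi_n[r]\rangle-\beta_r$ are independent standard Gaussians. Therefore
$$Z_U\ge(1-\eta)k(U)+G_U-1,\qquad G_U\sim\mathcal N(0,2k(U)).$$
Because $\mathbb Ee^{-\eta G_U}=e^{\eta^2k(U)}$, we have $G_U\ge-\eta k(U)-2H/\eta$ except with probability $e^{-2H}$. A union bound over schedules, together with (13), shows that with probability $1-o(1)$,
$$Z_{U(f)}\ge\frac{(1-3\eta)NA-T'A}R-\frac{2H}\eta-1\quad\text{for every }f.$$
By (12), the right side exceeds $z_*$ as soon as $(1-3\eta)NA>(1+o(1))\,T'(A+\ell)$. This holds for large $B$, because $T(A+\ell)\le(1-5\eta)NA$. So the address of $Y_N$ lies in $\mathcal G$ with probability $1-o(1)$.

**Conclusion.** Suppose the sampler's final state has error at most $\varepsilon$ on every target. Averaged over the random target, its address then lies in $\mathcal G$ with probability at least $1-\varepsilon-o(1)$. By Steps 3 and 5, it must make more than $T$ calls with probability at least $1-\varepsilon-o(1)$. Some target therefore costs at least $(1-\varepsilon-o(1))T$ expected calls. Letting $\eta\to0$ completes the proof. ∎

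### B.4 Proof of Theorem 4

Theorem 3 gives the converse. For achievability, put $\tau=1/(1-\rho^2)$ and $v=1+2\ell/(\tau\delta^2)$. If $\tau>\ell^2$, then $v=1+o(1)$ and sequential sampling suffices. Assume $\tau\le\ell^2$. We apply BSS on short horizons, where the factor $N^7$ is harmless, and correct once at the end.

**A surrogate target.** Let $R=\lceil\tau\ell^2\rceil$ and $\gamma=\delta\rho^R\le\delta e^{-\ell^2/2}$. Divide the horizon into at most $2N/\ell^5$ epochs, each of length at most $\lceil\ell^5\rceil$.

Define a path law $Q'$ by running (1) with one change: at the start $s>0$ of each epoch, the feedback is replaced by $h^{(R)}_{s-1}$. This costs at most $R$ calls per epoch. By contraction, the feedback under $Q'$ is always within $\gamma$ of the true feedback on the same path.

Given the past, each epoch of $Q'$ is a $(\delta+\gamma,\rho)$-contractive target with known initial feedback. Theorem 1 samples it exactly, with $\Lambda=(1-o(1))\ell$ and hence $1+u=(1-o(1))v$. Jensen's inequality gives
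$$1-\omega(x)^n\le n\big(x\sqrt d+x^2/2\big). \tag{14}$$
Since $\rho^r\le e^{-r/(2\tau)}$ and $\ln d=O(\ell)$, the certification time of an epoch is $O(\tau\ell)$. A sample from $Q'$ therefore costs, in expectation, at most
$$(1+o(1))\frac Nv+\frac{2N}{\ell^5}\,O(\tau\ell^2)=(1+o(1))\frac Nv,$$
where we used $\tau v=O(\ell^2)$.

**Final correction.** Let $\xi^g_n=(y_{n+1}-M_n(y_n,g_n))/\sigma_n$, which requires no call. The standardized noise under $Q'$ is within $2\delta$ of $\xi_n^g$, and the standardized means under $Q$ and $Q'$ differ by at most $\gamma\le\delta$. Hence
$$\frac{q(y)}{q'(y)}\ge\alpha(y):=\exp\Big\{-\gamma\sum_n\big(\|\xi^g_n\|+3\delta\big)\Big\}.$$
Accept the sample from $Q'$ with probability $\alpha$. For large $B$, the rejection probability is at most $\gamma N(\sqrt d+5\delta)\le1/B$.

On rejection, draw paths from $Q$ in parallel batches of $B$. Accept each with probability $1-\alpha q'/q$, and return the first accepted path. The output density is $\alpha q'+(q-\alpha q')=q$. A batch takes at most $3N$ calls, including the computation of $q'$. By (8), this stage contributes at most $6N/B=o(N/v)$ expected calls. ∎

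### B.5 Proof of Theorem 5

Sequential sampling gives $T^*_\varepsilon\le N$ throughout.

(a) The probability that $\|\xi\|\ge\sqrt d/2$ is bounded below uniformly in $d$. Hence $\omega(x)\le1-c\min\{1,x\sqrt d\}$ for an absolute constant $c>0$. For fixed $\eta>0$, the quantity $(N-r)\min\{1,\delta_r\sqrt d\}$ tends to infinity uniformly over $r\le(1-\eta)N$, because $a<1+b/2$. Thus $C=(1-o(1))N$, and Theorem 2 applies.

(b) Take $r=\lfloor(1-\eta)N\rfloor$. Then $\delta_r\sqrt{N-r}\to\infty$. Apply the second part of Theorem 2 and let $\eta\to0$.

(c) Here $A=\delta^2\zeta(2a)/2$. Since $B\ge N^8$, Theorem 1 applies with $\Lambda=\ell/100$. If $\ln N=o(\ell)$, it applies with $\Lambda=(1-o(1))\ell$. In either case the drafting time is $(1+o(1))NA/\Lambda=N^{1-o(1)}$.

If $a>1+b/2$, then (14) gives
$$C\le\sum_r\min\big\{1,\ O(N^{1+b/2})(r+1)^{-a}\big\}=O\big(N^{(1+b/2)/a}\big),$$
which is negligible against the drafting time.

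If $a>1/2$, use Theorem 1(b) with $r=\lceil N^c\rceil$ for some $1/(2a)<c<1$. The error tends to zero, and the extra $r$ calls are negligible.

Finally, if $b>1$, then $N\ge\ell^5$ and $d\ge N\ell^7$ for large $N$, so Theorem 3 gives the matching converse. ∎
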